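# The detection boundary for linear and nonlinear pairwise dependence among a large number of random variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much pairwise dependence can be detected among $p$ random variables from $n$ independent observations when $p/n\to c\in(0,\infty)$. Transform each variable to a uniform variable $U_j$. Let the matrix $\Delta(s,t)$ collect the covariances of $e^{2\pi isU_j}$ and $e^{2\pi itU_k}$, $j\ne k$, for integer frequencies in a fixed but arbitrary finite range. Two numbers decide the problem:
$$h^2=\sum_{s,t}\|\Delta(s,t)\|_F^2,\qquad \rho^2=\Big\|\sum_{s,t}\Delta(s,t)\otimes\overline{\Delta(s,t)}\Big\|.$$
We construct one rank test, valid in finite samples, that is consistent against every sequence of joint distributions with $h\to\infty$. It is also consistent against every sequence with $\liminf\rho>\sqrt c$ that satisfies a Lindeberg condition. No model for the joint distribution is assumed, and the marginals are arbitrary and unknown. Conversely, suppose that $h$ is bounded and $\limsup\rho\le\sqrt c$. Then no test of sufficiently small level is consistent against all distributions whose covariances agree with the given ones up to a rotation and a prescribed small error.

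**Keywords:** Characteristic function; Contiguity; Detection boundary; High dimensional data; Nonlinear dependence; Random matrices; Rank test.

**JEL Classifications:** C12, C14, C55.

## 1 Introduction

A test of independence for many variables should respond to nonlinear as well as linear relationships. It should also use all the information that a limited sample contains. This paper asks which pairwise dependence can be detected when the dimension $p$ is proportional to the sample size $n$.

For Gaussian data with covariance matrix $\Sigma$, the problem is well understood. Cai and Ma (2013) showed that a quadratic statistic is consistent when $\|\Sigma-I\|_F\to\infty$, and that this rate is optimal. A single population eigenvalue $1+\theta$ produces a sample outlier when $\theta>\sqrt c$; this is the transition of Baik, Ben Arous and Péché (2005). Onatski, Moreira and Hallin (2013, 2014) proved that smaller spikes in unknown directions cannot be detected consistently.

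Outside the Gaussian case, uncorrelated variables may be dependent. Bao, Pan, Yang and Zhou (manuscript) therefore proposed the spectrum of the sample covariance matrix of $(e^{itX_1},\dots,e^{itX_p})$ as the basis of a test. They derived its null theory for identically distributed coordinates and one fixed $t$. They studied its power and the choice of $t$ by simulation. Their proposal raises three questions. How should different frequencies be combined? What is the weakest dependence that can then be detected? Can another method do better?

Existing results do not answer these questions. Yao, Zhang and Shao (2018) and Leung and Drton (2018) add up pairwise dependence measures, and Drton, Han and Shi (2020) take their maximum. The optimality statements for these tests concern rates. Sharp constants are known in specified signal-plus-noise models, including models that call for an entrywise transformation (Perry et al. (2018); Jung, Chung and Lee (2023)).

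The closest results concern Gaussian models with several views. Du, Hu and Lepsveridze (2026) found the threshold for two correlated spiked Wishart matrices and attained it without knowing the parameters. Yang, Sen and Lu (2026) treated any fixed number of spiked Wigner matrices with known parameters. Both papers leave parameter-free methods for more than two views open.

There is a further obstacle in our problem. Under a general alternative, the transformed vector is not a linear image of independent variables. Its quadratic forms need not concentrate either, as is assumed in Bai and Zhou (2008) and Fan et al. (2026). Thus even its limiting spectral distribution is not determined by its covariance matrix.

We show that the problem nevertheless has an exact answer for every fixed finite range of frequencies. Assume a Lindeberg condition, and describe a pattern of pairwise dependence up to rotation and a small error. Then the pattern is detectable if and only if
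$$h\to\infty\qquad\text{or}\qquad\lim\rho>\sqrt c ,$$
provided that $h$ and $\rho$ have limits. The quantity $\rho$ is the norm of the family $\{\Delta(s,t)\}$ in the operator Hilbert space of Pisier (1996). One test attains this boundary for all patterns simultaneously. The pattern may have any rank and eigenvalues of both signs, and the dependence of higher order is restricted only by the Lindeberg condition. To our knowledge, even the attainability of the constant $\sqrt c$ for a single spike is new in this generality.

The test uses products of sample covariance matrices from disjoint parts of the sample. Products over distinct observations were used by Kong and Valiant (2017) for spectrum estimation. Our null bound for them is an inequality of the type introduced by Haagerup (1979). The use of a higher power to protect a quadratic statistic against arbitrary dependence comes from Canonne et al. (2021). The lower bound uses a conditional second moment, as in Perry et al. (2018). Its main new ingredient is a Gaussian entropy inequality, Lemma 5, which covers all signs and all couplings between frequencies.

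Section 2 defines the population quantities and the test. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. Complete proofs are in the Appendix.

## 2 Preliminary

Let $\mathbf x_1,\dots,\mathbf x_n$ be independent copies of $\mathbf x=(X_1,\dots,X_p)$, whose law is $P=P_n$. We test
$$H_0:\ X_1,\dots,X_p\text{ are independent.}\tag{2.1}$$

Let $F_j$ be the distribution function of $X_j$. Put $U_j=F_j(X_j-)+\zeta_j\{F_j(X_j)-F_j(X_j-)\}$, where the $\zeta_j$ are auxiliary independent uniform variables. Each $U_j$ is uniform, and $H_0$ holds exactly when the $U_j$ are independent. The sample ranks of $U_j$ are those of $X_j$ with ties broken at random.

For $K\ge1$, put $q=2K$, $d=qp$, and
$$\phi_{2s-1}(u)=\sqrt2\cos2\pi su,\qquad\phi_{2s}(u)=\sqrt2\sin2\pi su .$$
For $u\in[0,1]^p$ let $z_K(u)=(\phi_a(u_j))_{a\le q,\,j\le p}$. Then $|z_K(u)|^2=d$. With $z=z_K(U)$, define
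$$\Delta_K=\Delta_K(P)=Ezz^\top-I_d .$$
This matrix consists of $p\times p$ blocks $\Delta_{ab}$, $1\le a,b\le q$, each with zero diagonal. The variables are pairwise independent exactly when $\Delta_K=0$ for every $K$.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\tilde A=I_q\otimes A$. For any symmetric matrix $\Delta$ with $q\times q$ square blocks, set
$$\rho(\Delta)=\Big\|\sum_{a,b}\Delta_{ab}\otimes\Delta_{ab}\Big\|^{1/2}.\tag{2.2}$$
A unitary change of basis identifies $\|\Delta_K\|_F$ and $\rho(\Delta_K)$ with the numbers $h$ and $\rho$ of the abstract, for $0<|s|,|t|\le K$. Equivalently, $\rho(\Delta)^2$ is the norm of the map
$$\mathcal T(R)=\sum_{a,b}\Delta_{ab}R\Delta_{ab}^\top,$$
which is self-adjoint for the Frobenius inner product. Both numbers are unchanged by $\Delta\mapsto\tilde O\Delta\tilde O^\top$ for orthogonal $O$. We therefore use the distance
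$$\operatorname{dist}(\Delta,\Delta')=\min_{O\in O(p)}\|\Delta'-\tilde O\Delta\tilde O^\top\|_F .$$

We need the following result of Brailovskaya and van Handel (2024, Section 2.3), which builds on Bandeira, Boedihardjo and van Handel (2023).

**Proposition 1.** *Let $H=EH+\sum_iH_i$ be an $m\times m$ matrix, where the $H_i$ are independent, centered and self-adjoint, $EH$ is self-adjoint, and $\|H_i\|\le b$. Put $\sigma^2=\|E(H-EH)^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $H$. Let $H_{\rm free}$ have jointly semicircular entries with the same means and covariances. With probability at least $1-2me^{-t}$, every eigenvalue of $H$ is within*
$$C\{\sqrt{v\sigma}\log^{3/4}m+v\sqrt t+b^{1/3}\sigma^{2/3}t^{2/3}+bt\}$$
*of the spectrum of $H_{\rm free}$, where $C$ is universal.*

We now define statistics $T_{K,\ell}$ for $K\ge1$ and $\ell\ge0$. Put $M=\max(1,\ell^2)$. Split the sample into groups $0,1,\dots,M$ of size $N=\lfloor n/(M+1)\rfloor$. Let $\hat F_j$ be the empirical distribution function of $U_j$ in group $0$. For an observation $i$ in another group, put
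$$\hat z_i=z_K\big(\hat F_1(U_{1i}),\dots,\hat F_p(U_{pi})\big).$$
This vector depends only on the ranks.

For $\ell=0$, sum over pairs in group $1$ and define
$$S_2=\binom N2^{-1}\sum_{i<i'}\{(\hat z_i^\top\hat z_{i'})^2-d\},\quad S_4=\binom N2^{-1}\sum_{i<i'}\frac{(\hat z_i^\top\hat z_{i'})^4}{d^2},\quad T_{K,0}=\max(S_2,S_4).$$

For $\ell\ge1$, let $I_d+\hat\Delta^{(r)}$ be the sample covariance matrix of the $\hat z_i$ in group $r$. It is centered at the group mean and has divisor $N-1$. For a word $w=(a_1b_1,\dots,a_\ell b_\ell)$, define
$$\Delta_w=\Delta_{a_1b_1}\cdots\Delta_{a_\ell b_\ell},\qquad
\hat\Delta_w=\frac1{(M)_\ell}\sum_{r_1,\dots,r_\ell}\hat\Delta^{(r_1)}_{a_1b_1}\cdots\hat\Delta^{(r_\ell)}_{a_\ell b_\ell}.$$
The sum runs over the $(M)_\ell=M!/(M-\ell)!$ tuples of distinct elements of $\{1,\dots,M\}$. Fix a finite $1/2$-net $\mathcal N$ of the unit sphere in $\mathbb R^{q^{2\ell}}$, and put
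$$T_{K,\ell}=\max_{\beta\in\mathcal N}\Big\|\sum_w\beta_w\hat\Delta_w\Big\|.\tag{2.3}$$

Under $H_0$ the rank vectors are independent uniform permutations. Simulate $n$ such arrays. Let $\pi_{K,\ell}=(1+k)/(n+1)$, where $k$ counts the simulated values that are at least $T_{K,\ell}$. For a sequence $L_n\to\infty$, slow enough that $N\ge2$, our p-value is
$$\hat\pi_n=1\wedge\min_{1\le K\le L_n,\ 0\le\ell\le L_n}2^{K+\ell+1}\pi_{K,\ell}.\tag{2.4}$$
If $(2L_n)^{2L_n}=O(\log n)$, the nets can be chosen so that the computation takes polynomial time.

## 3 Main Results

We use the following conditions.

(**a**) $p=p(n)$ and $p/n\to c\in(0,\infty)$.

(**b**) For every $K$ and every $\varepsilon>0$,
$$n\sup_{|x|=1}P_n\big(|x^\top z_K(U)|>\varepsilon\sqrt n\big)\to0 .$$

Condition (**b**) is the Lindeberg condition. It says that no single observation contributes a fixed amount to the sample variance in a given direction. It holds if $\sup_{|x|=1}E(x^\top z_K)^4=o(n)$. For comparison, this supremum is automatically $O(n)$ whenever $\|\Delta_K\|$ is bounded.

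**Theorem 1.** *Under $H_0$, with arbitrary marginals, $P(\hat\pi_n\le\alpha)\le\alpha$ for all $\alpha\in(0,1)$. Assume* (**a**)*, and let $P_n$ be any sequence of laws. Then $\hat\pi_n\to0$ in probability if, for some fixed $K$, either*

*(i) $\|\Delta_K(P_n)\|_F\to\infty$, or*

*(ii) condition* (**b**) *holds and $\liminf\rho(\Delta_K(P_n))>\sqrt c$.*

**Remark 1.** Let $\phi$ be a real or complex linear combination of $\phi_1,\dots,\phi_q$ with variance one. Let $\Sigma_\phi$ be the covariance matrix of $(\phi(U_j))_{j\le p}$. For a unit vector $x$, the Cauchy–Schwarz inequality gives
$$|x^*(\Sigma_\phi-I)x|^2\le\sum_{a,b}|x^*\Delta_{ab}x|^2\le\rho(\Delta_K)^2 .$$
Hence, under (**b**), the test is consistent whenever $\liminf\|\Sigma_\phi-I\|>\sqrt c$. It does not need to know $\phi$.

For the converse, fix $K$. A *pattern* is a sequence of symmetric $d\times d$ matrices $\Delta_n\succeq-I$ whose blocks have traces $o(\sqrt p)$. Every sequence $\Delta_K(P_n)$ is a pattern. Let $Q$ be the uniform law on $[0,1]^p$.

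**Theorem 2.** *Assume* (**a**)*. Let $\Delta_n$ be a pattern with $\sup_n\|\Delta_n\|_F<\infty$ and $\limsup\rho(\Delta_n)\le\sqrt c$, and let $\varepsilon>0$. Along a subsequence there are priors $\nu_n$ on laws $P$ with the following properties. The laws satisfy $\operatorname{dist}(\Delta_K(P),\Delta_n)\le\varepsilon$, and they satisfy* (**b**) *uniformly. For a constant $C$ and all tests $\varphi_n$,*
$$\int E_{P^{\otimes n}}\varphi_n\,d\nu_n(P)\le C\,(E_{Q^{\otimes n}}\varphi_n)^{1/2}+o(1).\tag{3.1}$$
*In particular, the mixtures are contiguous to $Q^{\otimes n}$.*

Let $\mathcal P_\varepsilon$ consist of all sequences $P_n$, indexed by infinitely many $n$, that satisfy (**b**) and $\operatorname{dist}(\Delta_K(P_n),\Delta_n)\le\varepsilon$. Call the pattern *detectable* if there is an $\varepsilon>0$ such that, at every level $\alpha\in(0,1)$, some sequence of tests has power tending to one along every member of $\mathcal P_\varepsilon$.

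**Theorem 3.** *Assume* (**a**)*. Let $\Delta_n$ be a pattern with $\|\Delta_n\|_F\to h\in[0,\infty]$ and $\rho(\Delta_n)\to\rho\in[0,\infty]$. It is detectable if and only if*
$$h=\infty\qquad\text{or}\qquad\rho>\sqrt c .$$
*Every such detectable pattern, for every $K$, is detected by the single test (2.4).*

**Remark 2.** The rotation expresses that the direction of the dependence is unknown, as in Onatski, Moreira and Hallin (2013). It is the natural invariance of spectral methods. A particular alternative below the boundary may still be detected from other features, such as sparsity or interactions among three or more variables. Theorem 2 shows that the pattern alone cannot guarantee this.

## 4 Examples

### 4.1 Stationary time series

Let $X_1,\dots,X_p$ be a segment of a fixed strictly stationary process that is not pairwise independent. Then $\delta=E\phi_a(U_1)\phi_b(U_{1+k})\ne0$ for some $a,b$ and $k\ge1$. Thus $\|\Delta_K\|_F^2\ge(p-k)\delta^2$ for a fixed $K$, and the test is consistent. No moment, mixing or ergodicity condition is needed. This covers the stationary ARCH(1), MA(1) and AR(1) models simulated by Bao, Pan, Yang and Zhou.

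### 4.2 Nonlinear factors

Given a random sign $\xi$, let the $U_j$ be independent with densities $1+\sqrt\theta\,\xi f_j(u)$. Here the $f_j$ lie in the span of $\phi_1,\dots,\phi_q$, with $\sum_j\|f_j\|_2^2=1$ and $\max_j\|f_j\|_2\to0$. Hoeffding's inequality, applied conditionally, gives (**b**). Up to $o(1)$ in Frobenius norm, $\Delta_K$ has rank one and eigenvalue $\theta$. Formula (2.2) gives
$$\rho(\Delta_K)=\theta\Big(\sum_{j,k}\langle f_j,f_k\rangle^2\Big)^{1/2}+o(1).$$
If all $f_j$ are multiples of one unknown function, the boundary is $\theta=\sqrt c$, and nonlinearity costs nothing. If they are divided evenly among $q$ orthogonal shapes, it is $\theta=\sqrt{qc}$. So a pattern with an arbitrarily large population eigenvalue can be undetectable.

The opposite also occurs. Take independent signs $\xi_1,\dots,\xi_q$ and conditional densities $1+\sqrt\theta\,v_j\sum_a\xi_a\phi_a(u)$, where $|v|=1$ and $\max_j|v_j|\to0$. Then $\|\Delta_K\|\to\theta$, while $\rho(\Delta_K)\to\theta\sqrt q$. For $\sqrt{c/q}<\theta<\sqrt c$, every standardized coordinatewise transformation has a subcritical covariance matrix. The test (2.4) is nevertheless consistent.

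### 4.3 Rare shocks

With probability $\lambda/n$, let all coordinates equal one uniform variable. Otherwise let them be independent and uniform. Then $\rho(\Delta_K)\to\lambda c\sqrt q$, which can be arbitrarily large. However, the sample contains no shock with probability tending to $e^{-\lambda}$, so no test is consistent. Condition (**b**) therefore cannot be dropped from Theorem 1(ii).

## 5 Conclusion

For proportional dimension and a fixed range of frequencies, two norms of the transformed covariance matrices determine which patterns of pairwise dependence are detectable under (**b**). One distribution-free test attains the boundary. It does so by multiplying covariance matrices across frequencies, which recovers information that the size of the largest population eigenvalue does not describe.

The power results are asymptotic. We make no claim about finite-sample power or practical running time. Dependence carried only by frequencies that grow with $n$, or only by interactions of higher order, is outside the theory.

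## References

Anderson, G. W. (2013). Convergence of the largest singular value of a polynomial in independent Wigner matrices. *Ann. Probab.* **41**, 2103–2181.

Bai, Z. D. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. *Statist. Sinica* **18**, 425–442.

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* **33**, 1643–1697.

Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Invent. Math.* **234**, 419–487.

Bao, Z. G., Pan, G. M., Yang, Y. R. and Zhou, W. Detecting linear and nonlinear dependence for a large number of random variables. Manuscript.

Bobkov, S. G. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* **163**, 1–28.

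Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* **34**. arXiv:2201.05142.

Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* **19**, 2359–2388.

Canonne, C. L., Chen, X., Kamath, G., Levi, A. and Waingarten, E. (2021). Random restrictions of high-dimensional distributions and uniformity testing with subcube conditioning. *Proc. SODA*. arXiv:1911.07357.

Drton, M., Han, F. and Shi, H. (2020). High-dimensional consistent independence testing with maxima of rank correlations. *Ann. Statist.* **48**, 3206–3227.

Du, H., Hu, H. and Lepsveridze, S. (2026). Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.

Fan, Z., Ma, R., Paquette, E. and Wang, Z. (2026). Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.

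Haagerup, U. (1979). An example of a non nuclear C\*-algebra, which has the metric approximation property. *Invent. Math.* **50**, 279–293.

Janati, H., Muzellec, B., Peyré, G. and Cuturi, M. (2020). Entropic optimal transport between unbalanced Gaussian measures has a closed form. *Adv. Neural Inf. Process. Syst.* **33**.

Jung, J. H., Chung, H. W. and Lee, J. O. (2023). Detection problems in the spiked matrix models. arXiv:2301.05331.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* **45**, 2218–2247.

Leung, D. and Drton, M. (2018). Testing independence in high dimensions with sums of rank correlations. *Ann. Statist.* **46**, 280–307.

Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* **41**, 1204–1231.

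Onatski, A., Moreira, M. J. and Hallin, M. (2014). Signal detection in high dimension: the multispiked case. *Ann. Statist.* **42**, 225–254.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* **46**, 2416–2451.

Pisier, G. (1996). The operator Hilbert space OH, complex interpolation and tensor norms. *Mem. Amer. Math. Soc.* **122**(585).

Yang, X., Sen, S. and Lu, Y. M. (2026). Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.

Yao, S., Zhang, X. and Shao, X. (2018). Testing mutual independence in high dimension via distance covariance. *J. R. Stat. Soc. B* **80**, 455–480.

## 6 Appendix

Constants $C$ do not depend on $n$, but may depend on quantities that have been fixed. For any random vectors $z$ and $e$, the Cauchy–Schwarz inequality applied to each column of $Eze^\top$ gives
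$$\|E(z+e)(z+e)^\top-Ezz^\top\|_F\le2\big(\|Ezz^\top\|\,E|e|^2\big)^{1/2}+E|e|^2 .\tag{6.1}$$

### 6.1 Proof of Theorem 1

Fix $K$ and $\ell$. The subscript $0$ denotes conditioning on group $0$. For an observation outside that group, put $e=\hat z-z$. The $\phi_a$ are Lipschitz and $E(\hat F_j(u)-u)^4\le CN^{-2}$. Hence, for every law $P$,
$$E|e|^4\le C.\tag{6.2}$$

**Lemma 1.** *Under $H_0$, $T_{K,0}=O_P(1)$. If $\|\Delta_K\|_F\to\infty$, then $T_{K,0}\to\infty$ in probability.*

*Proof.* Let $A=E_0\hat z\hat z^\top-I$ and $\hat h=\|A\|_F$. By (6.1) and (6.2),
$$\hat h=\|\Delta_K\|_F+O_P\big((1+\|\Delta_K\|_F)^{1/2}\big).\tag{6.3}$$
For two observations in group $1$, put $G=\hat z_1^\top\hat z_2$ and $v=E_0G^4/d^2$. Since $|\hat z|^2=d$, we have $\operatorname{tr}A=0$. Thus $E_0S_2=\hat h^2$ and $E_0S_4=v$.

The first projection of the kernel $G^2-d$ is $\hat z_1^\top A\hat z_1$. Its second moment is at most $dE_0|A\hat z_1|^2\le d(1+\hat h)\hat h^2$. The kernel itself has variance at most $d^2v$.

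The kernel $G^4/d^2$ is at most $G^2\le d^2$, so its second moment is at most $d^2v$. Its first projection lies between $0$ and $d(1+\hat h)$ and has mean $v$. The variance formula for U-statistics now gives
$$\operatorname{Var}_0S_2\le C\{(1+\hat h)\hat h^2+v\},\qquad\operatorname{Var}_0S_4\le C(1+\hat h)v.\tag{6.4}$$

Suppose $\hat h\ge1$. Apply Chebyshev's inequality to $S_2$ if $v\le\hat h^3$, and to $S_4$ otherwise. In both cases $P_0(T_{K,0}<\hat h^2/2)\le C/\hat h$. With (6.3), this proves the second assertion.

Under $H_0$, (6.3) gives $\hat h=O_P(1)$. Unconditionally, $G$ is then a sum of $p$ independent bounded terms with means $O(1/N)$. Hence $Ev\le C$, and (6.4) proves the first assertion. ∎

**Lemma 2.** *If $\sup_n\|\Delta_L\|_F<\infty$ for every $L$, then $\|\operatorname{Cov}_0(e)\|\to0$ in probability.*

*Proof.* Put $\eta_j(u)=\hat F_j(u)-u$. Its Fourier coefficient of order $s\ne0$ has mean square $(4\pi^2s^2N)^{-1}$. Let $\eta_{j,L}$ be its Fourier sum of degree $L$. Taylor's formula gives
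$$\phi_a\circ\hat F_j-\phi_a=\phi_a'\,\eta_{j,L}+r_{aj},\qquad E\|r_{aj}\|_2^2\le\frac C{LN}+\frac C{N^2},$$
with $C$ independent of $L$. The first term is a trigonometric polynomial of degree at most $K+L$. Such polynomials satisfy
$$\operatorname{Var}\sum_jg_j(U_j)\le(1+\|\Delta_{K+L}\|)\sum_j\|g_j\|_2^2 .$$
Therefore
$$\|\operatorname{Cov}_0(e)\|\le C(1+\|\Delta_{K+L}\|)\max_j\|\eta_j\|_2^2+2\sum_{a,j}\|r_{aj}\|_2^2 .$$
The first term is $o_P(1)$, because $E\sum_j\|\eta_j\|_2^4\le Cp/N^2$. The second has mean at most $C/L+C/N$. Let $n\to\infty$ and then $L\to\infty$. ∎

**Lemma 3.** *Under $H_0$, for fixed $K$ and $\ell\ge1$,*
$$T_{K,\ell}\le6(1+\sqrt c)\,\ell^2c^{\ell/2}+o_P(1).$$

*Proof. Step 1: removing the ranks.* Let $\Pi$ be the $N\times N$ centering projection. For group $r$, put
$$Y_{ra}=(N-1)^{-1/2}\big(\phi_a(U_{ji})\big)_{j,i}\,\Pi .$$
Each $Y_{ra}$ comes from a matrix of independent, centered, bounded entries. So $\|Y_{ra}\|\le C$ with probability tending to one.

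Let $\mathcal E$ have columns $e_i-E_0e$ for $i$ in group $r$. By (6.2), $E\|\mathcal E\mathcal E^\top/N-\operatorname{Cov}_0(e)\|_F^2\le C/N$. Lemma 2 then gives $\|\mathcal E\|=o_P(\sqrt N)$. Since $\Pi$ removes constant columns,
$$\|\hat\Delta^{(r)}_{ab}-(Y_{ra}Y_{rb}^\top-\delta_{ab}I_p)\|=o_P(1).$$
Fix $\beta\in\mathcal N$. Let $\mathcal G(Y)$ be the polynomial obtained from $\sum_w\beta_w\hat\Delta_w$ by this replacement.

*Step 2: passing to the free model.* The variables $\phi_a(U_{ji})$ are orthonormal. Replace them by free standard semicircular elements to obtain $Y^{\rm free}$, whose norms are bounded. We claim that
$$\|\mathcal G(Y)\|\le\|\mathcal G(Y^{\rm free})\|+o_P(1).\tag{6.5}$$

Pad all matrices, including $I_p$, with zeros to a common square size. The standard linearization (Anderson (2013)) gives a self-adjoint block matrix $L_\lambda(Y)$, affine in $\lambda$, $Y$ and $Y^*$. It has a block whose inverse is polynomial, and the corresponding Schur complement is $\lambda-\mathcal G^*\mathcal G$. Thus $L_\lambda$ and $\lambda-\mathcal G^*\mathcal G$ are invertible together. For bounded arguments,
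$$\|L_\lambda^{-1}\|\le C\big(1+\|(\lambda-\mathcal G^*\mathcal G)^{-1}\|\big).$$

Given $\varepsilon>0$, there is therefore a $\delta>0$ such that the spectrum of $L_\lambda(Y^{\rm free})$ avoids $[-\delta,\delta]$ whenever $\lambda\ge\|\mathcal G(Y^{\rm free})\|^2+\varepsilon$. The random part of $L_\lambda(Y)$ is a sum of independent matrices, one for each $U_{ji}$. Its parameters in Proposition 1 satisfy $\sigma=O(1)$ and $b,v=O(n^{-1/2})$.

Apply that proposition with $t=\log^2n$ on a sufficiently fine finite grid of $\lambda$, up to the a priori bound for $\|\mathcal G(Y)\|^2$. With probability tending to one, $L_\lambda(Y)$ is invertible throughout this range. This proves (6.5).

*Step 3: the free norm.* Realize the semicircular elements on the full Fock space as $l_{raji}+l_{raji}^*$, where $l_x^*l_y=\delta_{xy}$. Define the $p\times N$ and $N\times p$ operator matrices
$$\mathcal A_{ra}=(N-1)^{-1/2}(l_{raji})_{j,i},\qquad\mathcal B_{ra}=(N-1)^{-1/2}(l_{raji})_{i,j}.$$
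Then $Y_{ra}^{\rm free}=(\mathcal A_{ra}+\mathcal B_{ra}^*)\Pi$. Put $c_N=p/(N-1)$ and $\mathcal C_{rab}=\mathcal A_{ra}\Pi\mathcal B_{rb}$. Since $\operatorname{tr}\Pi=N-1$, direct multiplication gives
$$\mathcal A_x^*\mathcal A_y=c_N\delta_{xy}I,\qquad\mathcal B_x^*\Pi\mathcal B_y=\delta_{xy}I,\qquad\mathcal C_x^*\mathcal C_y=c_N\delta_{xy}I,$$
and
$$Y_{ra}^{\rm free}(Y_{rb}^{\rm free})^*-\delta_{ab}I=\mathcal C_{rab}+\mathcal A_{ra}\Pi\mathcal A_{rb}^*+\mathcal C_{rba}^* .$$

Expand a product of $\ell$ such factors from distinct groups. An annihilation operator followed on its right by a creation operator from another group gives zero. The surviving terms have one of $\ell+1$ forms $\mathcal C\cdots\mathcal C\,\mathcal C^*\cdots\mathcal C^*$, or one of $\ell$ forms $\mathcal C\cdots\mathcal C\,\mathcal A\Pi\mathcal A^*\,\mathcal C^*\cdots\mathcal C^*$.

For one form, the sum over words and groups equals
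$$c_N^{\ell/2}\sum_{x,y}b_{xy}S_xS_y'^*\qquad\text{or}\qquad c_N^{(\ell+1)/2}\sum_{x,y}b_{xy}S_x\Pi S_y'^* .$$
Here the $S_x$ are isometries with mutually orthogonal ranges, and so are the $S'_y$. Each coefficient $\beta_w/(M)_\ell$ appears in $(M)_\ell$ distinct entries of $(b_{xy})$, and the other entries vanish. Each displayed sum thus has norm at most $\|(b_{xy})\|_F=(M)_\ell^{-1/2}$. Consequently
$$\|\mathcal G(Y^{\rm free})\|\le(\ell+1+\ell\sqrt{c_N})\,c_N^{\ell/2}(M)_\ell^{-1/2}.$$
Finally, $c_N\to(\ell^2+1)c$ and $(M+1)^\ell/(M)_\ell\le(1+2/\ell)^\ell\le e^2$. The lemma follows because $\mathcal N$ is finite. ∎

**Lemma 4.** *Assume* (**b**) *and $\sup_n\|\Delta_L\|_F<\infty$ for every $L$. If $\Delta_K\ne0$, then for fixed $\ell\ge1$,*
$$T_{K,\ell}\ge\frac{\rho(\Delta_K)^{\ell+2}}{2\|\Delta_K\|_F^2}-o_P(1).$$

*Proof.* Write $\Delta=\Delta_K$. We first show that
$$\delta_n:=\sup_{|x|=|y|=1}E_0|x^\top(\hat\Delta^{(r)}-\Delta)y|=o_P(1),\qquad B_n:=\sup_{|y|=1}E_0|\hat\Delta^{(r)}y|=O_P(1).\tag{6.6}$$

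Put $\check z=\hat z-E_0\hat z=z+e-E_0e$, and let $\bar z$ be its group mean. Then
$$I+\hat\Delta^{(r)}=\frac N{N-1}\Big(\frac1N\sum_i\check z_i\check z_i^\top-\bar z\bar z^\top\Big).$$
We have $|\check z|^2\le4d$, $\|\operatorname{Cov}_0\check z\|=O_P(1)$ and $E_0|\bar z|^2\le d/N$. The vector $N^{-1}\sum_i\check z_i\check z_i^\top y$ has total conditional variance at most $4d\|\operatorname{Cov}_0\check z\|/N$. This proves the bound on $B_n$.

In the bilinear form, the term containing $\bar z$ has conditional absolute mean $O_P(1/N)$. By Lemma 2 and Cauchy–Schwarz, replacing $\check z_i$ by $z_i$ costs $o_P(1)$, uniformly in $x,y$. The variance of $N^{-1}\sum_i(x^\top z_i)(y^\top z_i)$ is at most
$$\frac1N\sup_{|x|=1}E(x^\top z)^4\le\frac{\varepsilon^2n}N(1+\|\Delta\|)+\frac{d^2}N\sup_{|x|=1}P(|x^\top z|>\varepsilon\sqrt n).$$
By (**b**), the left side tends to zero. This proves (6.6).

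The bounds (6.6) hold for each block as well. Distinct groups are independent given group $0$. A telescoping sum therefore gives, for deterministic unit vectors $x,y\in\mathbb R^p$,
$$E_0|x^\top(\hat\Delta_w-\Delta_w)y|\le\delta_n\sum_{k=1}^\ell\|\Delta\|^{k-1}B_n^{\ell-k}=o_P(1).$$
Let $a_\ell^2=\max_{|x|=|y|=1}\sum_w(x^\top\Delta_wy)^2$. Choose maximizing vectors, and then the point of $\mathcal N$ nearest to the direction of $(x^\top\Delta_wy)_w$. We obtain $T_{K,\ell}\ge a_\ell/2-o_P(1)$.

It remains to bound $a_\ell$. Choose $R$ with $\|R\|_F=1$ and $\mathcal T(R)=\pm\rho^2R$, where $\rho=\rho(\Delta)$. Its nuclear norm satisfies
$$\rho^2\|R\|_1\le\sum_{a,b}\|\Delta_{ab}\|_F^2\|R\|\le\|\Delta\|_F^2 .$$
Now $\mathcal T^\ell(R)=\sum_w\Delta_wR\Delta_w^\top$. Expanding $R$ in its singular vectors and applying Cauchy–Schwarz in $w$ gives
$$\rho^{2\ell}=|\langle R,\mathcal T^\ell R\rangle|\le a_\ell^2\|R\|_1^2 .$$
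Thus $a_\ell\ge\rho^{\ell+2}/\|\Delta\|_F^2$. ∎

*Completion of the proof.* Each $\pi_{K,\ell}$ is a valid p-value, and $\sum_{K\ge1,\ell\ge0}2^{-K-\ell-1}=1$. This proves the statement about the level.

For consistency, it suffices to show that every subsequence has a further subsequence along which one fixed $\pi_{K,\ell}$ tends to zero in probability. By a diagonal argument, assume that $\|\Delta_L\|_F$ converges in $[0,\infty]$ for every $L$. If one limit is infinite, Lemma 1 gives $\pi_{L,0}\to0$. This includes case (i).

Otherwise we are in case (ii), and Lemma 4 applies. Since $\liminf\rho(\Delta_K)>\sqrt c$, we can fix $\ell$ so that the lower limit of the bound in Lemma 4 exceeds the bound in Lemma 3. Then $\pi_{K,\ell}\to0$. ∎

### 6.2 Proof of Theorem 2

We split the pattern into a part of fixed rank and a part of vanishing operator norm. Lemmas 5 and 6 treat the first part, and Lemma 7 treats the second.

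Let $D$ be a fixed symmetric matrix with $q\times q$ blocks of size $m\times m$, and suppose $\Sigma=I+D\succ0$. Put $\gamma=N(0,I_{qm})$, $\mu=N(0,\Sigma)$ and $f_*=d\mu/d\gamma$. For an $m\times m$ contraction $R$, let $\gamma_R$ be the Gaussian law of $(w,w')$ with marginals $\gamma$ and $Eww'^\top=\tilde R$. Set
$$J(R)=-\tfrac12\log\det(I-R^\top R)\ge\tfrac12\|R\|_F^2 .$$

**Lemma 5.** *If $\|R\|<1$, there are functions $g_1,g_2$, each a quadratic form plus a constant, such that*
$$\int e^{g_1(w)+g_2(w')}d\gamma_R\le1,\qquad\int(2\log f_*-g_1-g_2)\,d\mu\le\rho(D)^2J(R).$$

*Proof.* Rotate $w$ and $w'$ separately, using the singular value decomposition of $R$. This replaces $R$ by $\Lambda=\operatorname{diag}(r_1,\dots,r_m)$ with $0\le r_j<1$. It replaces $D$ by two matrices with the same value of $\rho$.

Under $\gamma_\Lambda$, the two vectors are conditionally independent and identically distributed given a common Gaussian vector. By Cauchy–Schwarz, the first integral for $(g_1,g_2)$ is at most the geometric mean of those for $(g_1,g_1)$ and $(g_2,g_2)$. It thus suffices to treat $R=\Lambda$ with $g_1=g_2$, for each $D$.

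Let $t:[0,\infty)\to[0,1)$ be the inverse of $r\mapsto r/(1-r^2)$. Define
$$\psi(x)=xt(x)=\tfrac12(\sqrt{1+4x^2}-1),\qquad G(x)=\psi(x)+\tfrac12\log(1-t(x)^2).$$
Then $G'=t$. Put $x_j=r_j/(1-r_j^2)$, $X=I_q\otimes\operatorname{diag}(x_j)$ and $\Theta=t(\Sigma^{1/2}X\Sigma^{1/2})$.

Let $\pi$ be the Gaussian coupling of $\mu$ with itself whose cross-covariance is $\Sigma^{1/2}\Theta\Sigma^{1/2}$. This is the coupling of Gaussian entropic transport; see Janati et al. (2020). The precision matrices of $\pi$ and $\gamma_\Lambda$ both have off-diagonal block $-X$. Hence $d\pi/d\gamma_\Lambda=e^{g(w)+g(w')}$ for a function $g$ of the required form.

With $Y=X^{1/2}\Sigma X^{1/2}$, the quantity to be bounded is
$$\begin{aligned}F:=2\int(\log f_*-g)\,d\mu&=\int\log\frac{d\gamma_\Lambda}{d(\gamma\otimes\gamma)}\,d\pi-\int\log\frac{d\pi}{d(\mu\otimes\mu)}\,d\pi\\&=-\tfrac12\log\det(I-\tilde\Lambda^2)+\operatorname{tr}\psi(Y)-\operatorname{tr}(\psi(X)\Sigma)+\tfrac12\log\det(I-\Theta^2)\\&=\operatorname{tr}G(Y)-\operatorname{tr}G(X)-\operatorname{tr}(\psi(X)D).\end{aligned}$$
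By continuity we may assume that all $r_j>0$. Regard the $qm$ diagonal entries $X_k$ of $X$ as separate variables. Then
$$X_k\frac{\partial F}{\partial X_k}=\big[\psi(Y)-\psi(X_k)I-\psi'(X_k)(Y-X_kI)\big]_{kk}.$$

The function $\psi''(x)=2(1+4x^2)^{-3/2}$ decreases on $[0,\infty)$. For $y\ge0$ and $x>0$, Taylor's formula therefore gives
$$\psi(y)-\psi(x)-\psi'(x)(y-x)\le(y-x)^2\int_0^1s\,\psi''(sx)\,ds=(y-x)^2t'(x).$$
Apply this to the eigenvalues of $Y$. Since $[(Y-X_kI)^2]_{kk}=X_k\sum_lD_{kl}^2X_l$, we get
$$\frac{\partial F}{\partial X_k}\le t'(X_k)\sum_lD_{kl}^2X_l .$$
Sum over the $q$ entries corresponding to $x_j$, and change variables to $r_j=t(x_j)$:
$$\frac{\partial F}{\partial r_j}\le\sum_k\sum_{a,b}(D_{ab})_{jk}^2\,x_k .$$
Let $\mathcal T$ be formed from $D$. Since $\partial J/\partial r_j=x_j$, it follows that
$$\sum_jx_j\frac{\partial F}{\partial r_j}\le\langle\operatorname{diag}x,\mathcal T(\operatorname{diag}x)\rangle\le\rho(D)^2\sum_jx_j\frac{\partial J}{\partial r_j}.$$
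Thus $F-\rho(D)^2J$ is nondecreasing along the flow $\dot r_j=-r_j/(1-r_j^2)$. This flow converges to the origin, where $F=J=0$. Hence $F\le\rho(D)^2J$. ∎

Let $\mathcal V$ be the set of $p\times m$ matrices $V$ with orthonormal columns whose rows satisfy $\sum_j|v_j|^4\le2m(m+2)/p$. By Markov's inequality, $\mathcal V$ has Haar measure at least $1/2$. Write $z(u)=z_K(u)$.

**Lemma 6.** *Suppose $\rho(D)^2<c$. There are laws $P_V$, $V\in\mathcal V$, on $[0,1]^p$ with uniformly bounded densities and the following properties.*

*(i) Uniformly in $V$, the $j$th marginal density is $1+O(|v_j|^2+1/p)$, and*
$$\|E_{P_V}z(u)z(u)^\top-I-\tilde VD\tilde V^\top\|_F\to0 .$$

*(ii) For $V$ uniform on $\mathcal V$, the mixture $E_VP_V^{\otimes n}$ is the sum of a measure of mass $o(1)$ and a measure whose density is bounded in $L^2(Q^{\otimes n})$.*

*Proof. Step 1: construction.* For any $\tau\in(0,1)$ there is a smooth, even, compactly supported $f$ with
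$$0\le f\le e^\tau f_*,\qquad\int f\,d\gamma=1,\qquad\int ww^\top f\,d\gamma=\Sigma .$$
To obtain it, truncate a standard Gaussian vector smoothly and radially between radii $b$ and $b+1$. Its covariance is $s^2I$, where $b^2|1-s^2|\to0$ as $b\to\infty$. Multiply the vector by $\Sigma^{1/2}/s$ and take $b$ large. We fix $\tau$ in Step 3.

Put $W=\tilde V^\top z(u)$. Let $P_V$ have density $L_V=f(W)/E_Qf(W)$. Under $Q$, $W=\sum_j\xi_j$ is a sum of independent centered vectors with $|\xi_j|=\sqrt q\,|v_j|$.

For a second matrix $V'\in\mathcal V$, define $W'$ likewise and put $R=V^\top V'$. Then $(W,W')$ has the covariance of $\gamma_R$. For a fixed smooth compactly supported $\chi$, uniformly in $V,V'$,
$$E_Q\chi(W,W')-\int\chi\,d\gamma_R=\begin{cases}O(p^{-1/2})&\text{in general},\\O(p^{-1})&\text{if }\chi\text{ is even}.\end{cases}\tag{6.7}$$
The first bound follows by replacing the summands with Gaussian vectors one at a time, because $\sum_j|v_j|^3=O(p^{-1/2})$. For the second, expand one order further. The remainders sum to $O(1/p)$. Each cubic term contains the expectation of the odd function $\nabla^3\chi$ at the sum of the other summands. By the same replacement argument this expectation is $O(p^{-1/2})$, so the cubic terms also sum to $O(1/p)$.

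The same bounds hold for functions of $W$ alone. In particular $E_Qf(W)=1+O(1/p)$, and $E_{P_V}WW^\top=\Sigma+O(1/p)$.

*Step 2: proof of (i).* Expand $f(W)$ about $W-\xi_j$. Since $E_Q\nabla f(W-\xi_j)=O(p^{-1/2}+|v_j|)$, we obtain the assertion on marginal densities. It also controls the diagonal entries of every block.

For $j\ne k$, terms that do not depend on both $u_j$ and $u_k$ vanish against $\phi_a(u_j)\phi_b(u_k)$. We may therefore replace $f(W)$ by its mixed second difference in $\xi_j$ and $\xi_k$. Gaussian integration by parts gives $\int\nabla^2f\,d\gamma=D$. Hence
$$E_{P_V}\phi_a(u_j)\phi_b(u_k)=v_j^\top D_{ab}v_k+O\big(|v_j||v_k|(|v_j|+|v_k|+p^{-1/2})\big).$$
The squares of all these errors sum to $O(1/p)$.

*Step 3: proof of (ii).* Let $A_V$ be the event $\|n^{-1}\sum_iW_iW_i^\top-\Sigma\|\le n^{-1/4}$. Since $W$ is bounded under $P_V$, we have $P_V^{\otimes n}(A_V)\to1$ uniformly. It suffices to bound the average over independent $V,V'$ of
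$$\mathcal I(V,V')=E_{Q^{\otimes n}}\Big[1_{A_V}1_{A_{V'}}\prod_{i=1}^nL_V(u_i)L_{V'}(u_i)\Big].$$
Write $\rho=\rho(D)$ and fix $c_1\in(\rho^2,c)$. We claim that, for large $n$,
$$\mathcal I(V,V')\le Ce^{nc_1J(R)}.\tag{6.8}$$

*Small overlaps.* Let $f_k$ be the Hermite components of $f$. The odd components vanish, and $f_2=\frac12\langle D,ww^\top-I\rangle$. With $\eta=(2+2\|D\|)^{-1}$, positivity gives
$$\sum_k\eta^k\|f_k\|_{L^2(\gamma)}^2=\int f\otimes f\,d\gamma_{\eta I}\le e^2\det(I-\eta^2D^2)^{-1/2}.$$
The $k$th component contributes at most $\|R\|^k\|f_k\|^2_{L^2(\gamma)}$ to $\int f\otimes f\,d\gamma_R$. For $\|R\|\le\eta$ we therefore have
$$\int f\otimes f\,d\gamma_R\le1+\tfrac12\langle R,\mathcal TR\rangle+C_1\|R\|^4\le1+\rho^2J(R)+4C_1J(R)^2,$$
where $C_1$ does not depend on $\tau$. There is thus a $\delta>0$, independent of $\tau$, such that the integral is at most $1+c_1J(R)$ when $J(R)\le\delta$. Now fix $\tau$ with $2\tau<(c_1-\rho^2)\delta$. The even case of (6.7) proves (6.8) for $J(R)\le\delta$.

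*Large overlaps.* Choose $J_0>\delta$ such that $L_V\le e^{c_1J_0}$ for all $V$. Then (6.8) is immediate for $J(R)\ge J_0$.

*Intermediate overlaps.* Consider any sequence of pairs whose overlaps converge to some $R$ with $\delta\le J(R)\le J_0$. Take $g_1,g_2$ from Lemma 5 for this $R$. Let $0\le\chi\le1$ be smooth, compactly supported, and equal to one on the support of $f\otimes f$.

On $A_V\cap A_{V'}$, the sample averages of $\log f_*$, $g_1$ and $g_2$ equal their $\mu$-integrals up to $o(1)$. Since $f\le e^\tau f_*$, Lemma 5 gives
$$\mathcal I(V,V')\le e^{n(2\tau+\rho^2J(R)+o(1))}\Big(E_Q\big[\chi(W,W')e^{g_1(W)+g_2(W')}\big]\Big)^n .$$
By (6.7) and Lemma 5, the last expectation is at most $1+o(1)$. Hence
$$\limsup n^{-1}\log\mathcal I(V,V')\le2\tau+\rho^2J(R)<c_1J(R).$$
The set $\{\delta\le J\le J_0\}$ is compact, so (6.8) holds uniformly on it for large $n$.

For independent Haar matrices $V,V'$, the overlap has density proportional to $e^{-(p-2m-1)J(R)}$; see Meckes (2019, Chapter 2). The normalizing factor is $O(p^{m^2/2})$. Conditioning both matrices on $\mathcal V$ costs a factor of at most four. Since $c_1<c$,
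$$E\,\mathcal I(V,V')\le Cp^{m^2/2}\int e^{-(p-2m-1-nc_1)\|R\|_F^2/2}\,dR=O(1).\qquad∎$$

**Lemma 7.** *Let $\Gamma=\Gamma_n$ be symmetric $d\times d$ matrices with traceless blocks, $\|\Gamma\|\to0$ and $\|\Gamma\|_F=O(1)$. Let $O$ be Haar distributed on $SO(p)$, and put $\Gamma_O=\tilde O\Gamma\tilde O^\top$. Then the density of $E_ON(0,I+\Gamma_O)^{\otimes n}$ is bounded in $L^2(N(0,I)^{\otimes n})$.*

*Proof.* Put $\Phi=\operatorname{tr}(\Gamma\Gamma_O)$ and $\Psi=\|\Gamma\tilde O\Gamma\|_F$. For large $n$, the squared norm is
$$E\det(I-\Gamma\Gamma_O)^{-n/2}\le Ee^{n(\Phi+\Psi^2)/2}.$$
Since $E\,OAO^\top=(\operatorname{tr}A/p)I$, we have $E\Phi=0$ and $E\Psi^2\le\|\Gamma\|_F^4/p$. Differentiation on $SO(p)$ gives $|\nabla\Phi|\le C\Psi$. Also, $\Psi$ is $C\|\Gamma\|^2$-Lipschitz.

Haar measure on $SO(p)$ satisfies a logarithmic Sobolev inequality with constant $C/p$ (Meckes (2019, Chapter 5)). By Bobkov and Götze (1999, Theorem 2.1), it follows that $Ee^{g-Eg}\le Ee^{C|\nabla g|^2/p}$ for smooth $g$. Take $g=n\Phi$. By Cauchy–Schwarz, the squared norm is at most $Ee^{Cp\Psi^2}$.

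The variable $\sqrt p\,\Psi$ has bounded mean. By the same logarithmic Sobolev inequality, it is sub-Gaussian about its mean with variance proxy $C\|\Gamma\|^4\to0$. So $Ee^{Cp\Psi^2}$ is bounded. ∎

*Completion of the proof. Step 1: decomposition.* Order the eigenvalues of $\Delta_n$ by decreasing modulus. Pass to a subsequence on which the $k$th converges to a limit $\lambda_k$ for each $k$. Then $\sum_k\lambda_k^2<\infty$. Choose $r\ge1$ with $\sum_{k>r}\lambda_k^2<\varepsilon^2/9$.

Choose $r_n\to\infty$, $r_n=o(p)$, so slowly that the spectral part with indices $r<k\le r_n$ eventually has Frobenius norm at most $\varepsilon/3$. The part with $k>r_n$ has operator norm $O(r_n^{-1/2})$. Its block traces are $o(\sqrt p)+O(\sqrt{r_n})=o(\sqrt p)$. Subtract multiples of $I_p$ to make its blocks traceless, and call the result $\Delta^\circ$. This changes it by $o(1)$ in Frobenius norm.

Put $m=qr$. Choose a $p\times m$ matrix $V_0$ with orthonormal columns such that the range of $\tilde V_0$ contains the first $r$ eigenvectors. Along a further subsequence, $\tilde V_0^\top\Delta_n\tilde V_0$ converges to a matrix $D_\infty\succeq-I$. Such a compression does not increase (2.2), so $\rho(D_\infty)\le\sqrt c$. It preserves the first spectral part and makes the last one $o(1)$. Hence
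$$\|\Delta_n-\tilde V_0D_\infty\tilde V_0^\top-\Delta^\circ\|_F\le\varepsilon/3+o(1).\tag{6.9}$$

*Step 2: the prior.* Fix $\kappa\in(0,1)$ with $3\kappa\|D_\infty\|_F\le\varepsilon/3$. Apply Lemma 6 with $D=(1-\kappa)D_\infty$, and Lemma 7 with $\Gamma=\exp(1)\,q^2\kappa^{-2}\Delta^\circ$.

Draw $V$ and $O$ independently. The squared diagonal entries of the blocks of $\Gamma_O$ have expected sum at most $2\|\Gamma\|_F^2/p$. Condition $O$ on this sum being at most $4\|\Gamma\|_F^2/p$. The event has probability at least $1/2$, so Lemma 7 remains valid.

Given $(V,O)$, generate one observation $u$ as follows. Draw $u'\sim P_V$ and, independently, $\xi\sim N(0,I+\Gamma_O)$. Independently for each $j$, put $u_j=u'_j$ with probability $1-\kappa$. Otherwise draw $u_j$ from the density
$$1+q^{-1}\sum_a\sin(\xi_{aj})\,\phi_a(\cdot),$$
which is nonnegative because $\sum_a|\phi_a|\le q$. Call the resulting law $P_{V,O}$, and let $\nu_n$ be its distribution.

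The passage from $(u',\xi)$ to $u$ does not depend on $(V,O)$, and it sends $Q\otimes N(0,I)$ to $Q$. Any test based on $u$ thus defines a test based on $(u',\xi)$ with the same size and power. Since $V$ and $O$ are independent, the $L^2$ bounds of Lemmas 6 and 7 multiply. Cauchy–Schwarz gives (3.1).

*Step 3: the covariance pattern.* For $j\ne k$,
$$E\sin\xi_{aj}\sin\xi_{bk}=e^{-(\operatorname{Var}\xi_{aj}+\operatorname{Var}\xi_{bk})/2}\sinh\big((\Gamma_O)_{aj,bk}\big)=e^{-1}(1+O(\|\Gamma\|))(\Gamma_O)_{aj,bk}.$$
Mixed terms vanish because $E\sin\xi_{aj}=0$. Lemma 6(i) now gives, uniformly and in Frobenius norm,
$$E_{P_{V,O}}z(u)z(u)^\top-I=(1-\kappa)^3\tilde VD_\infty\tilde V^\top+\tilde O\Delta^\circ\tilde O^\top+o(1).\tag{6.10}$$

The marginal densities of $u$ are $1+O(|v_j|^2+1/p)$. Its uniform transform $U$ therefore satisfies $|z_L(U)-z_L(u)|=O(p^{-1/2})$ for every fixed $L$. By (6.1), the left side of (6.10) may be replaced by $\Delta_K(P_{V,O})$.

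Choose an orthogonal $O_1$ with $O_1OV_0=V$ that acts as the identity outside a subspace of dimension at most $2m$. Then $\|\tilde O_1-I\|_F\le C$. Conjugation by $\tilde O_1$ therefore changes $\tilde O\Delta^\circ\tilde O^\top$ by at most $C\|\Delta^\circ\|=o(1)$ in Frobenius norm. Compare (6.9), rotated by $O_1O$, with (6.10):
$$\operatorname{dist}(\Delta_K(P_{V,O}),\Delta_n)\le2\varepsilon/3+o(1).$$

*Step 4: condition* (**b**). The density of one pair $(u',\xi)$ is bounded in $L^2(Q\otimes N(0,I))$. Indeed, $L_V$ is bounded and $\det(I-\Gamma^2)^{-1/2}=O(1)$. Hence $P_{V,O}(A)\le CQ(A)^{1/2}$ for every event $A$.

For a unit vector $x$ and fixed $L$ and $\delta>0$, Hoeffding's inequality gives $Q(|x^\top z_L(u)|>\delta\sqrt n)\le2e^{-\delta^2n/(4L)}$. Together with the bound on $z_L(U)-z_L(u)$, this proves (**b**) uniformly. ∎

### 6.3 Proof of Theorem 3

If $h=\infty$, every member of $\mathcal P_1$ satisfies Theorem 1(i).

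Suppose $h<\infty$ and $\rho>\sqrt c$. From (2.2) and Cauchy–Schwarz,
$$|\rho(\Delta)^2-\rho(\Delta')^2|\le\|\Delta-\Delta'\|_F\,(\|\Delta\|_F+\|\Delta'\|_F).$$
For small $\varepsilon$, every member of $\mathcal P_\varepsilon$ therefore satisfies Theorem 1(ii). In both cases the test (2.4) is consistent at every level.

Finally, suppose $h<\infty$ and $\rho\le\sqrt c$. Given $\varepsilon>0$, apply Theorem 2 and choose $\alpha$ with $C\sqrt\alpha<1/2$. For any level-$\alpha$ tests and all large $n$ in the subsequence, (3.1) yields a law $P_{V,O}$ against which the power is at most $1/2$. These laws form a member of $\mathcal P_\varepsilon$. Hence the pattern is not detectable. ∎
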